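# Optimal Size of Offline Quantizer Schedules for Unstable Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantizer scheduling for networked control, the quantizers and their reconstruction points are chosen offline, and the controller adds each received point to a linear state estimate. We ask how large these quantizers must be to keep the average mean-square error below a fixed tolerance for $T$ steps. The plant is unstable, detectable, and driven by nondegenerate Gaussian noise, and the sensor may use any causal encoder. Let $\Delta$ be the product of the moduli of the unstable eigenvalues. We show that the least number of levels is $\kappa\log^*T+O(1)$, where $\log^*$ is the iterated logarithm and $\kappa$ is an explicit function of $\Delta$. The least average length of the fixed-length messages is $(\log_2\Delta+o(1))\log^{***}T$ bits, where each further star iterates the preceding function. In particular, no offline schedule of this form with finite average bit rate keeps the error bounded forever. For fully actuated plants with positive definite weights, we also find the leading term of the optimal sum of control and quantization costs in this architecture.

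## 1. Introduction

A controller that receives quantized measurements must know what each symbol means. The simplest arrangement is to fix these meanings before the system runs. Maity and Tsiotras [1, 2], building on the innovation quantization of [3], arrive at this arrangement for Linear-Quadratic-Gaussian (LQG) control with priced quantizers. Their optimal schedule and reconstruction points are computed offline, and their estimator is a linear filter driven by table look-ups.

In [1] a quantization error is never corrected, so an unstable plant amplifies it exponentially. The formulation there, however, allows the sensor to quantize other functions of its information. If the best such function is used, what does it cost to keep the schedule offline?

The closest earlier result is due to Nair and Evans [4, Proposition 5.1]. They showed that a *time-invariant* memoryless quantizer with finitely many levels cannot stabilize an unstable plant under unbounded noise. The established remedy is to adapt the quantizer range to the received symbols, as in the zooming scheme of [5]. With adaptation, any average rate above $\log_2\Delta$ suffices [4]. Fixed-rate adaptive schemes appear in [6, 7], and [8] shows that exactly $\lfloor\Delta\rfloor+1$ levels are needed for a scalar plant.

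These results do not settle the case of a *time-varying* offline schedule. The obstruction in [4] is that the state eventually leaves the range of the quantizer. A schedule can visit arbitrarily large ranges at prearranged times, so this obstruction does not apply.

**Contributions.** For Gaussian noise and the linear estimator of Section 3, we prove the following.

- The optimal number of levels is $\kappa\log^*T$ up to an additive constant (Theorem 4.2).
- The optimal bit rate is asymptotic to $\log_2\Delta\cdot\log^{***}T$ (Theorem 4.3). For Gaussian noise, this extends the impossibility result of [4] to all time-varying schedules of finite average rate.
- For fully actuated plants with positive definite weights, these laws determine the optimal priced LQG cost to first order (Corollary 4.4).

The constructions run the zoom-in step of [5] on a clock, using coverings of the kind standard in data-rate theory [4, 11]. The lower bounds combine a Gaussian change of measure with a count of subset sums. That count is related to Goemans' lemma, which says that the subset sums of $N$ real numbers occupy $O(N\log N)$ dyadic scales [9, 10]. We prove the version that we need.

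Section 2 fixes notation and Section 3 states the problem. Section 4 contains the results, Sections 5 and 6 give special cases and examples, and Section 7 concludes.

## 2. Preliminaries

Let $F_0(x)=2^x$, and define $F_{p+1}(0)=1$ and $F_{p+1}(x+1)=F_p(F_{p+1}(x))$. We write $b_i=F_1(i)$ for the tower numbers $1,2,4,16,65536,\ldots$ The quantities $\log^*T$, $\log^{**}T$ and $\log^{***}T$ are the least integers $x\ge0$ with $F_p(x)\ge T$, for $p=1,2,3$ respectively. Each tends to infinity. Each changes by $O(1)$ when $T$ is replaced by a fixed increasing polynomial in $T$.

The letters $K$ and $c$ denote large and small positive constants that depend only on the system data and may change from line to line. Constants with numerical subscripts are fixed.

*Fact 1 (Chernoff bound).* If $w_t$ are independent centered Gaussian vectors with uniformly bounded covariances, then for every finite set $I$ of times,

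$$\mathsf P\Big(\sum_{t\in I}\|w_t\|^2\ge x\Big)\le e^{K|I|-cx}.$$

## 3. Problem Formulation

Consider the system

$$X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=CX_t+\nu_t,$$

with $X_t\in\mathbb R^n$. The Gaussian initial state and the noises $W_t\sim\mathcal N(0,\mathcal W)$ and $\nu_t\sim\mathcal N(0,\mathcal V)$ are mutually independent. Throughout, $(A,C)$ is detectable, $\mathcal W\succ0$, and

$$\Delta=\prod_{i=1}^n\max\{1,|\lambda_i(A)|\}>1.$$

An **offline schedule** consists of deterministic finite codebooks $\mathcal Q_0,\ldots,\mathcal Q_{T-1}\subset\mathbb R^n$ and an encoder that chooses $q_t\in\mathcal Q_t$ as any measurable function of $Y_0,\ldots,Y_t$. The schedule may depend on $T$. The controller forms

$$\bar X_t=A\bar X_{t-1}+BU_{t-1}+q_t,\qquad \bar X_0=\mathsf E X_0+q_0,\tag{1}$$

and chooses $U_t$ as a function of $\bar X_t$. The zero-delay scheme of [1] has this form, with $q_t$ equal to the Kalman gain times the centroid of the cell containing the innovation.

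Let $\hat X_t=\mathsf E[X_t\mid Y_0,\ldots,Y_t]$, $Z_t=\hat X_t-\bar X_t$ and $\ell_t=|\mathcal Q_t|$. We measure a schedule by its distortion, its average number of levels, and its bit rate:

$$\mathrm{Dis}=\frac1T\sum_{t<T}\mathsf E\|Z_t\|^2,\qquad \mathrm{Lev}=\frac1T\sum_{t<T}\ell_t,\qquad \mathrm{Bit}=\frac1T\sum_{t<T}\log_2\ell_t.$$

The problem is to minimize Lev or Bit subject to $\mathrm{Dis}\le\eta$. The answer involves

$$k=\lfloor\Delta\rfloor,\qquad \vartheta=\frac{\ln(\Delta/k)}{\ln(1+1/k)}\in[0,1),\qquad \kappa=k-1+\vartheta.$$

Thus $\kappa=\log_2\Delta$ when $\Delta\le2$, and $\kappa=\Delta-1$ when $\Delta$ is an integer.

## 4. Optimal Offline Schedules

### 4.1 The Error Process

The corrections $w_t$ of the sensor's Kalman filter are independent centered Gaussian vectors, whatever the control [1, Proposition 4.1]. By detectability, their covariances and those of $X_t-\hat X_t$ are bounded. From (1),

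$$Z_t=AZ_{t-1}+w_t-q_t,\qquad Z_{-1}=0.\tag{2}$$

Put $a=\max\{2,\|A\|\}$. An encoder may ignore all $w_t$ whose norm exceeds a threshold $\sigma\ge T$. By Fact 1, their total contribution to $Z_t$ has $L^2$ norm at most

$$KTa^Te^{-cT^2}\longrightarrow0.\tag{3}$$

### 4.2 Implications of Unbounded Noise

Choose a surjective linear map $\pi$ with $\pi A=A_u\pi$, where $A_u$ carries exactly the eigenvalues of modulus greater than one. Normalize it so that $\pi\mathcal W\pi^\top=I$. Then $e_s=\pi(X_s-\bar X_s)$ satisfies

$$e_s=A_ue_{s-1}+\omega_s-\pi q_s,\qquad \omega_s=\pi W_{s-1}\sim\mathcal N(0,I).\tag{4}$$

Let $\mathrm{Dis}_u=\frac1T\sum_t\mathsf E\|\pi Z_t\|^2$, which is at most $K\,\mathrm{Dis}$. By (4),

$$D:=\frac1T\sum_{s=1}^{T-1}\mathsf E\big(\|e_s\|^2+\|\pi q_s\|^2\big)\le K(1+\mathrm{Dis}_u).$$

Let $n_s(x,y)$ be the number of points of $\pi\mathcal Q_s$ whose norm lies in the *band* $(x,y]$. Define

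$$\bar n(x,y)=\frac1T\sum_s n_s(x,y),\qquad \beta(x,y)=\frac1T\sum_s\min\{\ln(1+n_s(x,y)),\,y\}.$$

Both are nondecreasing in $y$. The next proposition says that a band must carry almost the full rate $\ln\Delta$ on its own, unless its upper end is well populated.

**Proposition 4.1.** *Let $r\ge\max\{K,D\}$ be an integer and put $x_i=\exp(r^{5i-2})$. For every $i\ge1$ with $x_{i+1}\le T$,*

$$\ln\Delta-\frac Kr\le\beta(r,x_{i+1})+K\min\big\{\bar n(x_i,x_{i+1})\ln r,\ \ r^4\beta(x_i,x_{i+1})\big\}.$$

*Proof:* See Appendix A.

### 4.3 A Ladder of Prescheduled Quantizers

A *block code of length $N$* is a list of sets $\mathcal C_1,\ldots,\mathcal C_N$, each containing $0$, with the following property. For every $\|z\|\le1$ there are $q_t\in\mathcal C_t$ such that $\|A^Nz-\sum_tA^{N-t}q_t\|\le1/4$.

**Lemma 1.** *There is $K_0$ such that, for $N\ge K_0$, block codes with codeword norms at most $K_0^N$ exist with either of the following size constraints:*

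*(i) $\mathcal C_t=\{0\}$ for $t<N$, and $|\mathcal C_N|\le N^{K_0}\Delta^N$;*

*(ii) $|\mathcal C_t|\le m_t$, for any given integers $1\le m_t\le k+2$ with $\prod_t m_t\ge N^{K_0}\Delta^N$.*

*Proof:* See Appendix B.

Consider (2) with inputs of norm at most $\sigma$. There is a constant $c_1\ge1$ such that the following bounds hold with $\Gamma=2^{c_1N}$.

- If one of these codes, scaled by $\rho$, is run from a state of norm at most $\rho$, the block ends with norm at most $\rho/4+\Gamma\sigma$. Within the block the norm is at most $\Gamma\max\{\rho,\sigma\}$.
- If zeros are sent for at most $N$ steps from a state $z$, the norm stays at most $\Gamma\max\{\|z\|,\sigma\}$.

Fix a power of two $c_2\ge(c_1+3)^2$. A **ladder** has *rungs* $j=0,\ldots,J$. Its parameters $N_j$ and $h_j$ are powers of two satisfying

$$N_{j-1}\le N_j\le h_{j-1},\qquad h_j\ge2c_2N_{j-1}h_{j-1}\qquad(j\ge1).\tag{5}$$

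Rung $j$ has *tolerance* $\sigma_j=2^{h_j}$ and *range* $S_j=2^{c_2N_jh_j}$. For $j\ge1$, time is divided into consecutive blocks of length $N_j$, and each block is assigned a code from Lemma 1.

Rung $0$ is any rule with prescheduled codebooks that has the following property. When started at a multiple of $N_0$ from a state of norm at most $S_0$, it produces states of norm at most $\varepsilon\le S_0^2$ as long as the inputs have norm at most $\sigma_0$.

**Lemma 2.** *Replace $w_t$ in (2) by any process $v_t$ known causally to the encoder. Suppose that $\|v_t\|\le\sigma_J$ and $\mathsf P(\|v_t\|>\sigma_{j-1})\le p_j$ for all $t$ and $1\le j\le J$. Then some encoder achieves*

$$\mathsf E\|Z_t\|^2\le\varepsilon^2+\sum_{j=1}^JS_j^5p_j\qquad\text{for all }t.$$

*Its codebook at time $t$ is the union of the codebook of rung $0$ and one deterministically scaled copy of each other rung's code set for that time.*

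*Proof:* See Appendix C.

### 4.4 Optimal Number of Levels

**Theorem 4.2 (Number of Levels).**

*(a) For every $\eta>0$ and all large $T$, some offline schedule has $\mathrm{Dis}\le\eta$ and $\max_t\ell_t\le\kappa\log^*T+K_\eta$, where $K_\eta$ does not depend on $T$.*

*(b) Every offline schedule satisfies $\mathrm{Lev}\ge\kappa\big(\log^*T-\log^*(1+\mathrm{Dis}_u)\big)-K$.*

*Hence, for fixed $\eta$, the least maximal number of levels and the least average number of levels are both $\kappa\log^*T+O(1)$.*

*Proof:* (a) Take $i_0$ large, $J=\log^*T$, $N_j=4^{i_0+j}$ and $h_j=b_{i_0+j}$. Then (5) holds, $\sigma_{j-1}=h_j$, and $\sigma_J\ge T$. Rung $0$ rounds $AZ_{t-1}+v_t$ to a fixed $\varepsilon$-net of the ball of radius $aS_0+\sigma_0$. We choose the net to contain $0$. Rung $j\ge1$ uses the sizes

$$m_{t,j}=k+\lfloor(t+j)\vartheta\rfloor-\lfloor(t+j-1)\vartheta\rfloor+\mathbf 1\{t\equiv2^{j-1}\ (\mathrm{mod}\ 2^j)\}.$$

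In one block, the difference of the floors equals one at least $N_j\vartheta-1$ times. The indicator equals one $N_j2^{-j}\ge\sqrt{N_j}$ times. Hence the product of the sizes over a block is at least

$$\tfrac12\Delta^{N_j}\Big(\frac{k+2}{k+1}\Big)^{\sqrt{N_j}}\ge N_j^{K_0}\Delta^{N_j},$$

and Lemma 1(ii) applies.

For fixed $t$, the floors telescope in $j$ and at most one indicator is nonzero. All rungs share the codeword $0$, so rungs $1,\ldots,J$ add at most $\sum_j(m_{t,j}-1)\le\kappa J+2$ levels.

Apply Lemma 2 to $v_t=w_t\mathbf 1\{\|w_t\|\le\sigma_J\}$. We may take $p_j=Ke^{-ch_j^2}$, while $S_j^5\le2^{5c_2h_j\log_2h_j}$. Thus $\sum_jS_j^5p_j\to0$ as $i_0\to\infty$, uniformly in $J$. Choosing $\varepsilon$ small and using (3) proves (a).

(b) Let $r\ge\max\{K,D\}$ be an integer, $I=\lceil\ln r\rceil^2$ and $r'=\lceil x_{I+1}\rceil$. We claim that

$$\bar n(r,r')\ge\kappa-K/\ln r\qquad\text{if }r'\le T.\tag{6}$$

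We may assume $\bar n(r,r')\le\kappa$. Then some $i\le I$ has $\bar n(x_i,x_{i+1})\le\kappa/I$, and Proposition 4.1 gives $\beta(r,r')\ge\ln\Delta-K/\ln r$.

At integers $x\ge0$, the concave function $\ln(1+x)$ lies on or below the line through its values at $k-1$ and $k$. That is,

$$\ln(1+x)\le\ln\Delta+(x-\kappa)\ln(1+1/k).$$

Averaging this inequality with $x=n_s(r,r')$ proves (6).

Now iterate $r\mapsto r'$ from $r_0=\lceil\max\{K,D\}\rceil$. Since $\ln r'\le\exp(K\ln^3r)$, the numbers $z_j=\ln^4r_j$ satisfy $z_{j+1}\le2^{z_j}$. Also $z_0\le r_0$ and $r_j\le2^{z_j}$, so $r_j\le F_1(j+1+\log^*r_0)$. Therefore (6) applies to at least $\log^*T-\log^*r_0-2$ disjoint bands. Summing over them proves (b), because $\sum_j1/\ln r_j\le K$. ∎

### 4.5 Optimal Bit Rate

One long message can select a codeword from any of many bands. The bit rate can therefore grow much more slowly than the logarithm of the optimal number of levels.

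**Theorem 4.3 (Bit Rate).**

*(a) For every $\eta>0$ and all large $T$, some offline schedule has $\mathrm{Dis}\le\eta$ and $\mathrm{Bit}\le\log_2\Delta\cdot\log^{***}T+K_\eta$.*

*(b) Every offline schedule satisfies*

$$\mathrm{Bit}\ge\log_2\Delta\cdot\big(\log^{***}T-\log^{***}(1+\mathrm{Dis}_u+\mathrm{Bit})\big)-K.$$

*Hence, for fixed $\eta$, the least bit rate is $(\log_2\Delta+o(1))\log^{***}T$. Moreover, $\mathrm{Dis}+\mathrm{Bit}\to\infty$ along every infinite offline schedule.*

*Proof:* The construction for (a) is in Appendix D. For (b), define

$$\mu(x,y)=\frac1T\sum_s\ln(1+\ell_s)\,\mathbf 1\{x<\ell_s\le y\},\qquad \bar\mu=\mu(0,\infty)\le(1+\mathrm{Bit})\ln2.$$

We first make a pigeonhole observation. Let $m\ge\bar\mu$ be an integer, and consider $m^2$ disjoint bands contained in $(0,y]$, where $y\ge m$. Then one of these bands satisfies

$$\beta\le\mu(m,e^{y^3})+2/m.\tag{7}$$

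Indeed, the times with $\ell_s\le m$ contribute at most $m$ to the sum of $\beta$ over all the bands. They therefore contribute at most $1/m$ to some band. The times with $\ell_s>e^{y^3}$ have frequency at most $\bar\mu/y^3$, so they contribute at most $\bar\mu/y^2\le1/m$ to that band. The remaining times contribute at most $\mu(m,e^{y^3})$.

Below, $r\ge\max\{K,D,\bar\mu\}$ is an integer.

*Step 1.* We show that

$$\beta(r,F_1(r^7))\ge\ln\Delta-K/r\qquad\text{if }F_1(r^7)\le T.\tag{8}$$

Let $m_0=r^5$, and obtain $m_{u+1}$ from $m_u$ by four applications of $F_0$. Then $m_{r^6}\le F_1(r^5+4r^6)\le F_1(r^7)$. Since $\bar\mu\le r$, some $u<r^6$ has $\mu(m_u,m_{u+1})\le r^{-5}$.

Apply (7) with $m=m_u$ to the bands $(x_i,x_{i+1}]$ with $m\le i<m+m^2$. Their upper end satisfies $y\le\exp(m^{m+m^2})$, so $e^{y^3}\le m_{u+1}$. One of these bands thus has $\beta(x_i,x_{i+1})\le3r^{-5}$. Proposition 4.1 now gives (8).

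*Step 2.* Let $y_0=r$ and $y_i=F_1(y_{i-1}^7)$, so that $y_i\le F_1(F_1(y_{i-1}))$. For $y=y_{r^2}$ we have

$$e^{y^3}\le F_1(y)\le F_2(r+2r^2+1)\le F_2(r^3).$$

If $F_2(r^3)\le T$, each of the $r^2$ bands $(y_{i-1},y_i]$ satisfies (8). Applying (7) with $m=r$ gives

$$\mu(r,F_2(r^3))\ge\ln\Delta-K/r.\tag{9}$$

*Step 3.* Let $r_0=\lceil\max\{K,D,\bar\mu\}\rceil$ and $r_{g+1}=F_2(r_g^3)$. The numbers $z_g=r_g^3+1$ satisfy $z_{g+1}\le F_1(r_{g+1})=F_2(z_g)$. Hence $r_g\le F_3(g+\log^{***}z_0)$.

Thus (9) applies to at least $\log^{***}T-\log^{***}z_0-1$ disjoint ranges of $\ell_s$. Their contributions to $\bar\mu$ add, and $\sum_g1/r_g\le K$. This proves (b). ∎

### 4.6 Discussion and Remarks

We now return to the objective of [1], with a price $\lambda(\ell)$ for each use of an $\ell$-level quantizer:

$$\mathcal J=\mathsf E\Big[\sum_{t<T}\big(X_t^\top Q_1X_t+U_t^\top RU_t+\lambda(\ell_t)\big)+X_T^\top Q_2X_T\Big].$$

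Let $P_t$ and $L_t$ be the usual Riccati matrices and gains. Let $\mathcal J_T^*$ be the infimum of $\mathcal J$ over offline schedules with $U_t=-L_t\bar X_t$.

**Corollary 4.4.** *Suppose that $\operatorname{rank}B=n$ and $Q_1,Q_2,R\succ0$, and fix $\lambda_0>0$. As $T\to\infty$,*

$$\frac{\mathcal J_T^*}{T}\sim\begin{cases}\lambda_0\,\kappa\log^*T&\text{if }\lambda(\ell)=\lambda_0\ell,\\ \lambda_0\log_2\Delta\cdot\log^{***}T&\text{if }\lambda(\ell)=\lambda_0\log_2\ell.\end{cases}$$

*Proof:* Complete the squares and use the orthogonality of $X_t-\hat X_t$ and $Z_t$. This writes $\mathcal J$ as the unquantized LQG cost, which is $O(T)$, plus $\sum_t\big(\mathsf E[Z_t^\top\Omega_tZ_t]+\lambda(\ell_t)\big)$, where

$$\Omega_t=A^\top P_{t+1}B(R+B^\top P_{t+1}B)^{-1}B^\top P_{t+1}A.$$

The assumptions give $cI\preceq P_t\preceq KI$, and hence $cA^\top A\preceq\Omega_t\preceq KI$. Since $\pi z=A_u^{-1}\pi Az$, the excess control cost per step lies between $c\,\mathrm{Dis}_u$ and $K\,\mathrm{Dis}$.

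Parts (a) of the two theorems give the upper bounds. For a schedule whose cost is at most these bounds, the correction terms in parts (b) are of lower order. This gives the lower bounds. ∎

**Remark 4.5.** The encoder can be taken to be a sequence of predictive quantizers. For fixed codebooks, minimizing Dis is a finite-horizon Markov decision problem with state $AZ_{t-1}+w_t$ and finite action sets. Backward induction gives an optimal encoder of the form

$$q_t=g_t(\hat X_t-A\bar X_{t-1}-BU_{t-1}).$$

Thus the partitions can also be fixed offline. We do not claim that their cells are convex.

**Remark 4.6.** The lower bounds concern the estimator (1). They do not apply to a controller that changes the meaning of a symbol according to earlier symbols, as in [4–8].

## 5. Special Cases

### 5.1 Constant Delay

Suppose that every message is delayed by $d$ steps, and the controller adds $A^dq_{t-d}$ at time $t$. Then

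$$\hat X_t-\bar X_t=A^dZ_{t-d}+\sum_{t-d<s\le t}A^{t-s}w_s,$$

where $Z$ obeys (2). The last sum is independent of $Z_{t-d}$ and is not affected by the schedule. Also, $c\|\pi z\|\le\|A^dz\|\le K\|z\|$, with constants depending on $d$. Both asymptotic laws therefore hold unchanged when distortion is measured in excess of this unavoidable term.

### 5.2 Full Observation

Take a scalar plant with $B=C=1$, $\mathcal V=0$ and $\mathsf EX_0=0$, and set $U_t=-A\bar X_t$. Then $\bar X_t=q_t$ and $X_{t+1}=AZ_t+W_t$. Offline schedules now correspond exactly to causal feedback laws whose values at each time lie in a predetermined finite set.

Keeping the time average of $\mathsf EX_t^2$ below $\mathcal W+\eta$ thus requires $\kappa\log^*T+O(1)$ control values. By Remark 4.5, this number is attained by a memoryless feedback $U_t=u_t(X_t)$. With an adaptive controller, $\lfloor|A|\rfloor+1$ symbols give mean-square boundedness for all time [8].

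Innovation quantization is far more expensive. If $q_t$ depends only on $w_t$, the errors $w_t-q_t$ are independent. For $t\ge1$ their densities are at most $K\ell_t$, so their variances are at least $c\ell_t^{-2}$. Hence $\eta T\ge\mathsf EZ_{T-1}^2\ge c|A|^{2(T-1-t)}\ell_t^{-2}$, which forces $\mathrm{Bit}\ge(\frac12-o(1))T\log_2|A|$.

## 6. Numerical Examples

The table evaluates the leading coefficients for three plants. The first is the example in [1], whose eigenvalues are $1.01$ and $1.1$.

| Plant | $\Delta$ | Coefficient of $\log^*T$ (levels) | Coefficient of $\log^{***}T$ (bits) |
|---|---|---|---|
| Example of [1] | 1.111 | 0.152 | 0.152 |
| Scalar, $A=2.5$ | 2.5 | 1.550 | 1.322 |
| Scalar, $A=8$ | 8 | 7 | 3 |

Since $\log^*T\le5$ for $T\le2^{65536}$, the additive constants matter at any practical horizon. We have not tried to optimize them.

## 7. Conclusions

With a linear estimator and Gaussian noise, no offline schedule of finite average rate keeps the error of an unstable plant bounded forever. The penalty for staying offline nevertheless grows extremely slowly. We determined it up to an additive constant for levels, and to first order for bits. Quantizer-dependent delays and heavier-tailed noise are not treated here.

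## Appendix A. Proof of Proposition 4.1

In this appendix we write $A$, $q_s$ and $\mathcal Q_s$ for $A_u$, $\pi q_s$ and $\pi\mathcal Q_s$. Thus $|\det A|=\Delta$ and $\|A^{-m}\|\le Ke^{-cm}$. Let $\mathcal F_s=\sigma(X_0,W_0,\ldots,W_{s-1},\nu_0,\ldots,\nu_s)$.

Put $L=r^{5i}$ and $\Lambda=Lr^4$. Then $x_i=e^{L/r^2}$, $x_{i+1}=e^{Lr^3}$ and $\Lambda\le T/r$. Call $t$ *good* if $0\le t<T-\Lambda$ and

$$\sum_{s=t+1}^{t+\Lambda}\mathsf E\big(\|e_s\|^2+\|q_s\|^2\big)\le r^2\Lambda.$$

Since $D\le r$, at least $T(1-2/r)$ times are good. Fix a good $t$ and put $u=t+L$.

*Step 1: the noise cancels the small codewords.* Define

$$p_s=q_s\mathbf 1\{\|q_s\|\le r\},\quad \tilde q_s=q_s-p_s,\quad y_s=e_s+p_s,\quad \tilde\omega_s=\omega_s-Ap_{s-1}.$$

By (4), $y_s=Ay_{s-1}+\tilde\omega_s-\tilde q_s$. Define a new probability law by

$$\frac{d\tilde{\mathsf P}}{d\mathsf P}=\prod_{s=t+1}^{u}\exp\Big(\langle Ap_{s-1},\omega_s\rangle-\tfrac12\|Ap_{s-1}\|^2\Big).$$

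Under $\tilde{\mathsf P}$, each $\tilde\omega_s$ with $t<s\le u$, and each $\omega_s$ with $s>u$, is standard Gaussian and independent of $\mathcal F_{s-1}$. Successive conditioning shows that the density has second moment at most $e^{KLr^2}$ under $\mathsf P$.

Let $E$ be the event that $\|e_s\|$ or $\|q_s\|$ exceeds $x_{i+1}$ for some $s\in(t,t+\Lambda]$. The Markov and Cauchy–Schwarz inequalities give

$$\tilde{\mathsf P}(E)\le\big(e^{KLr^2}\,r^2\Lambda\,e^{-2Lr^3}\big)^{1/2}\le\tfrac14.$$

*Step 2: the large codewords cover a large volume.* Let $G=\sum_{s=t+1}^uA^{u-s}\tilde\omega_s$. Under $\tilde{\mathsf P}$ it is Gaussian and independent of $y_t$. Its covariance is at least $A^{L-1}(A^{L-1})^\top$, so its density is at most $\Delta^{1-L}$. Solving the recursion for $y$ gives

$$A^Ly_t+G=\sum_{s=t+1}^{t+\Lambda}A^{u-s}\tilde q_s+A^{L-\Lambda}y_{t+\Lambda}-\sum_{s=u+1}^{t+\Lambda}A^{u-s}\tilde\omega_s.\tag{10}$$

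We use four bounds.

- Outside $E$, the middle term on the right has norm at most $Ke^{-cL(r^4-1)}(e^{Lr^3}+r)\le1$.
- The last sum has expected norm $O(r)$, so it is at most $Kr$ with probability at least $7/8$.
- With probability at least $7/8$, $\|G\|\le e^{KL}$.
- In the first sum, the terms with $s>u+L/r$ and $\|\tilde q_s\|\le x_i$ total at most $Ke^{-cL/r+L/r^2}\le1$.

Consider sums $\sum_sA^{u-s}\zeta_s$ in which each $\zeta_s$ is zero or a point of $\mathcal Q_s$. A *near sum* uses the times $t<s\le u+L/r$ and points with norms in $(r,x_{i+1}]$. A *far sum* uses the times $u+L/r<s\le t+\Lambda$ and points with norms in $(x_i,x_{i+1}]$. The number of near sums is at most

$$\mathcal M_t=\prod_{t<s\le u+L/r}\big(1+n_s(r,x_{i+1})\big).$$

By (10), with $\tilde{\mathsf P}$-probability at least $1/2$, we have $\|G\|\le e^{KL}$ and $A^Ly_t+G$ lies within $Kr$ of a near sum plus a far sum. By independence, this also holds for some fixed value of $y_t$. The corresponding values of $G$ fill a volume of at least $\Delta^{L-1}/2$.

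One near sum accounts for at least a fraction $1/\mathcal M_t$ of this volume. The far sums that occur with it form a set of diameter at most $e^{K_1L}$. Let $\mathcal S_t$ be a maximal $1$-separated subset of that set. Comparing volumes gives

$$|\mathcal S_t|\ge\max\Big\{1,\ \frac{\Delta^L}{\mathcal M_t(Kr)^n}\Big\}.$$

Put $\phi_t=\min\{\ln|\mathcal S_t|,\,L\ln\Delta\}$, which is nonnegative. Then

$$\phi_t\ge L\ln\Delta-K\ln r-\sum_{t<s\le u+L/r}\min\{\ln(1+n_s(r,x_{i+1})),\,x_{i+1}\}.$$

Truncation at $x_{i+1}$ is permitted because the right side is negative whenever a term is truncated. Summing over good $t$ yields

$$\Phi:=\frac1{LT}\sum_{t\text{ good}}\phi_t\ \ge\ \ln\Delta-\frac Kr-\Big(1+\frac1r\Big)\beta(r,x_{i+1}).\tag{11}$$

*Step 3: counting the far sums.* Counting the choices at each time gives

$$\phi_t\le\sum_{t<s\le t+\Lambda}\min\{\ln(1+n_s(x_i,x_{i+1})),\,x_{i+1}\}.$$

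Therefore

$$\Phi\le r^4\beta(x_i,x_{i+1}).\tag{12}$$

A second count limits how often one codeword can be reused for different $t$. Choose an integer $K_2$, independent of $L$, such that $e^{K_1L}\sum_{m\ge1}\|A^{-mK_2L}\|<1$. Restrict attention to the good $t$ in one residue class modulo $K_2L$, and consider the map

$$(f_t)_t\in\prod_t\mathcal S_t\ \longmapsto\ \sum_tA^{-(t+L)}f_t.$$

This map is injective. To see this, take two different tuples, let $t$ be the first index at which they differ, and multiply the difference of their images by $A^{t+L}$. The first nonzero term has norm at least one, while the later terms have total norm less than one.

Every image is an integer combination of the vectors $A^{-s}\zeta$, where $\zeta\in\mathcal Q_s$ has norm in $(x_i,x_{i+1}]$. There are $T\bar n(x_i,x_{i+1})$ such pairs $(s,\zeta)$. Each coefficient lies between $0$ and $r^4$, because $s$ belongs to at most $r^4$ of the windows $(t,t+\Lambda]$ in the class. Hence

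$$\sum_t\ln|\mathcal S_t|\le T\bar n(x_i,x_{i+1})\ln(1+r^4).$$

Summing over the $K_2L$ classes gives $\Phi\le K\bar n(x_i,x_{i+1})\ln r$. Combining this with (11) and (12), and dividing by $1+1/r$, proves the proposition. ∎

## Appendix B. Proof of Lemma 1

Let $\Pi$ be the spectral projection onto the invariant subspace $V$ belonging to the eigenvalues of modulus at least one. For large $N$, $\|A^N(I-\Pi)\|\le1/8$.

The image of the unit ball under $A^N\Pi$ is an ellipsoid in $V$, with orthonormal axes $u_i$ and semi-axis lengths $s_i$. Every exterior power of $A\Pi$ has spectral radius at most $\Delta$, so $\prod_i(1+s_i)\le N^K\Delta^N$.

Put $\gamma=1/(4\sqrt n)$ and $M_i=\lceil s_i/\gamma\rceil$. Each point of the ellipsoid is within $1/8$ of a grid point $\gamma\sum_ix_iu_i$ with integers $|x_i|\le M_i$. Taking this grid as $\mathcal C_N$ proves (i).

For (ii), ignore the times with $m_t=1$ and assign a consecutive group of the other times to each axis. The group for axis $i$ consists of the shortest run whose product $M$ of sizes exceeds $M_i$, followed by one more time. The product over this group is at most $(k+2)^2M_i$. The hypothesis therefore supplies all the groups when $K_0$ is large.

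On the run, use mixed-radix digits multiplied by their place values. Their sums are $0,\ldots,M-1$. At the extra time use $\{0,-M\}$. Together these represent every integer in $[-M_i,M_i]$. A value $x$ at time $t$ is implemented by the codeword $\gamma x(A|_V)^{t-N}u_i$, whose norm is at most $K^N$. Unused times receive $\{0\}$. ∎

## Appendix C. Proof of Lemma 2

Write $H_j=\log_2S_j$ and $\Gamma_j=2^{c_1N_j}$. For rung $j\ge1$, divide time into *periods* of $H_j$ blocks, so that a period has length $\tau_j=N_jH_j$. By (5), each $\tau_j$ is a proper multiple of $\tau_{j-1}$, and $S_{j-1}^2\le\sigma_j$.

In block $u=0,\ldots,H_j-1$ of every period, the code is scaled by $\rho_u=\max\{2^{-u}S_j,\,S_{j-1}\}$. The rung runs this code if it is in charge at the start of the block and the state has norm at most $\rho_u$. Otherwise it sends zeros.

One rung is in charge at a time, beginning with rung $0$. If $\|v_t\|$ exceeds the current tolerance, the encoder moves at once to the lowest rung that tolerates $v_t$. A period is *quiet* if it is spent entirely on rung $j$ with all inputs of norm at most $\sigma_{j-1}$. After a quiet period the encoder moves to rung $j-1$. The controller does not need to know which rung is in charge.

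*Bounds on one rung.* Suppose that rung $j\ge1$ starts a period from norm at most $S_j$, or takes over at any time from norm at most $\sigma_j$. We claim that, while it remains in charge, the norm stays at most $S_j^2$ and the period ends with norm at most $S_j$.

Put $\varrho=4\Gamma_j\sigma_j$. Then $\log_2\varrho\le(c_1+3)h_j$ and $S_{j-1}<\varrho\le S_j$. Call block $u$ *early* if $\rho_u\ge\varrho$, and *late* otherwise. There are at most $\log_2\varrho$ late blocks.

After a takeover, the next block boundary is reached with norm at most $\varrho$. An early block that starts with norm at most $\rho_u$ ends with norm at most $\rho_u/4+\Gamma_j\sigma_j\le\rho_u/2\le\rho_{u+1}$. Within such a block the norm is at most $\Gamma_jS_j\le S_j^2$.

Thus the first late block that the rung starts has initial norm at most $\varrho$. Each late block multiplies this bound by at most $\Gamma_j$. The claim follows from

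$$\log_2\big(\varrho\,\Gamma_j^{\log_2\varrho}\big)\le(1+c_1N_j)(c_1+3)h_j\le H_j.$$

*Changes of rung.* An upward move to rung $j$ starts from norm at most $S_{j-1}^2\le\sigma_j$. For a downward move, note that (5) gives $4\Gamma_j\sigma_{j-1}\le S_{j-1}$. Hence every block $u$ of a quiet period ends with norm at most $\rho_u/2$, and the period ends with norm at most $S_{j-1}$. By induction on time, the starting conditions of all rungs are always met.

*Time spent above rung $0$.* Suppose that rung $j\ge1$ is in charge at time $t$. Let $s\le t$ be the last time at which the rung in charge, say $i\ge1$, had $\|v_s\|>\sigma_{i-1}$. Such a time exists, because every upward move is one.

After $s$ there is no upward move, and every full period is quiet. Hence $i\ge j$ and

$$t-s<2\tau_i+\tau_{i-1}+\cdots+\tau_1\le3\tau_i.$$

A union bound over $i$ and $s$ gives $\mathsf E\|Z_t\|^2\le\varepsilon^2+\sum_i3\tau_ip_iS_i^4$. Finally, $3\tau_i\le3H_i^2\le S_i$. ∎

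## Appendix D. Proof of Theorem 4.3(a)

The construction passes large noise values through inexpensive queues. The few that the queues cannot cancel are sent to ladders, each of which costs about $\log_2\Delta$ bits per step.

Fix a large $i_0$. The constants $K$ and $c$ below do not depend on it. Define

$$i_j=b_{\,i_{j-1}-2}\ \ (j\ge1),\qquad j_0=0,\qquad j_g=i_{\,j_{g-1}+1}\ \ (g\ge1).$$

We have $i_j\ge F_2(j)+3$. This holds for $j\le1$ because $i_0$ is large, and for $j\ge2$ induction gives $i_j\ge2^{F_2(j)}\ge F_2(j)+3$. It follows that $j_g\ge F_3(g)$ for $g\ge1$. Put $G=\log^{***}T$. Then $b_{i_{j_G}}\ge T$, so by (3) we may ignore noise values of larger norm.

The encoder splits the remaining error into *components*, each of which is multiplied by $A$ at every step. It may move vectors between components, and it sends the sum of their codewords. The total codebook is a sum of deterministic codebooks, so its bit rate is at most the sum of their rates.

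*Base component.* This component receives every $w_t$ with $\|w_t\|\le b_{i_0}$. It also receives the rounding errors defined below, which total at most $\sum_{i\ge i_0}2^{-b_i}\le1$ per step. A fixed net keeps it within any prescribed $\varepsilon>0$, at a rate independent of $T$.

*Queues.* For each $i_0\le i<i_{j_G}$ there is a buffer and a queue. The queues with $i_{j-1}\le i<i_j$ form *chain $j$*. Divide time into consecutive *$i$-intervals* of length $b_i$. At each instant, the following operations are performed in increasing order of $i$.

1. Buffer $i$ receives $w_t$ if $b_i<\|w_t\|\le b_{i+1}$.
2. At the end of an $i$-interval, the buffer is emptied. Its content is added to any overflow arriving at that instant from queue $i-1$ of the same chain. If the sum is nonzero, it is rounded to a fixed $2^{-b_i}$-net of the ball of radius $a^{3b_i}$ and joins queue $i$ as a *job*.
3. At the end of every $2^i$-th $i$-interval, a codeword cancels the oldest job exactly, if there is one.
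4. At the end of an $(i+1)$-interval, suppose that queue $i$ was nonempty after operation 3 at every instant of that interval. The queue is then emptied, and the sum of its jobs is its *overflow*.

The overflow of the last queue of chain $j$ is the *output* $v^{(j)}_t$ of that chain.

Queue $i$ is empty at the end of some instant of every $(i+1)$-interval, so its jobs have age less than $2b_{i+1}$. If the jobs enter with norm at most $a^{3b_i}$, then its overflow and buffer $i+1$ together have norm at most

$$2b_{i+1}a^{2b_{i+1}}a^{3b_i}+b_{i+1}a^{2b_{i+1}}\le a^{3b_{i+1}}.$$

The same bound covers a buffer that receives no overflow. By induction, the radii in operation 2 are sufficient, and $\|v_t^{(j)}\|\le a^{3b_{i_j}}$.

The codebook in operation 3 consists of $0$ and the points $A^uz$, where $z$ is in the net and $u<2b_{i+1}=2^{b_i+1}$. It has at most $2^{Kb_i}$ points and is used once every $2^ib_i$ steps. All the queues together therefore cost at most $\sum_iK2^{-i}\le K$ bits per step.

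*Jobs are rare.* Call $\sum_{t\in I}\|w_t\|^2$ the *energy* of an interval $I$, with $w_t=0$ for $t<0$. Within chain $j$, define

$$\theta_{i_{j-1}}=b_{i_{j-1}}=2^{2^{i_j}},\qquad \theta_{i+1}=\frac{\theta_i}{3\cdot2^i}\quad(i_{j-1}\le i<i_j).$$

All these numbers are at least $2^{2^{i_j}-i_j^2}\ge i_j^2$. We claim that the arrival of a job at queue $i$ implies energy at least $\theta_ib_i$ in the last $3b_i$ instants.

A nonzero buffer gives energy above $b_i^2\ge\theta_ib_i$. It remains to consider overflows. An overflow of queue $i$ implies that $b_{i+1}/(2^ib_i)$ jobs were served in the last $(i+1)$-interval. These jobs all arrived in the last $2b_{i+1}$ instants, and their energy intervals overlap at most threefold. By induction, the last $3b_{i+1}$ instants have energy at least $\theta_{i+1}b_{i+1}$. This proves the claim. Applied to the last queue of the chain, together with Fact 1, it gives

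$$\mathsf P(v_t^{(j)}\ne0)\le\exp(-c\,i_j^2\,b_{i_j}).\tag{13}$$

*Size of the queues and buffers.* Suppose that queue $i$ has been nonempty for exactly the last $u\ge1$ instants, and put $m=\lfloor u/(2^ib_i)\rfloor+1$. At least $m$ jobs arrived in that time, because at least $m-1$ were served and one remains. Hence the last $2m2^ib_i$ instants have energy at least $m2^ib_i\theta_{i+1}$. The content of the queue has norm at most $\exp(Km2^ib_i)$. By Fact 1, its second moment is at most

$$\sum_{m\ge1}\exp\big(m2^ib_i(K-c\theta_{i+1})\big)\le e^{-b_i}.$$

The second moment of buffer $i$ is at most $Kb_ia^{6b_i}e^{-cb_i^2}\le e^{-b_i}$.

*Ladders.* For $g=1,\ldots,G$, one further component receives the outputs of the chains $j_{g-1}<j\le j_g$. Put $N=j_g$. This is a power of two, there are at most $N$ such chains, and each of them has $i_j\ge N$.

We scale this component by $2^{N^3}$ and control it by a ladder whose rungs all use the length-$N$ code of Lemma 1(i). Rung $0$ has $h_0=N$ and runs the code at the constant scale $S_0$. Since $4\Gamma\sigma_0\le S_0$, it meets the requirement of Section 4.3 with bound $S_0^2$.

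Chain $j$ is given a rung with parameter $h=c_3b_{i_j}$, where $c_3\ge2+3\log_2a$ is a fixed power of two. The conditions (5) hold for large $i_0$. Since $N^3\le b_{i_j}$, this rung tolerates the combined scaled outputs of this ladder's chains up to $j$. The tolerance of the preceding rung can be exceeded only if some chain $j'\ge j$ produces an output.

By (13) and $N\le i_j$, the sum in Lemma 2 is at most

$$\sum_j2^{5c_2c_3Nb_{i_j}}\cdot2\exp(-c\,i_j^2b_{i_j})\le1.$$

After undoing the scaling, the component has $L^2$ norm at most $2^{-N^3}(2^{2c_2N^2}+1)\le2^{-N}$. Its codebook is $\{0\}$ except at the ends of blocks, where it has at most $(N+1)N^{K_0}\Delta^N$ points. Its rate is therefore at most $\log_2\Delta+K(\log j_g)/j_g$.

*Conclusion.* Since $\sum_g(\log j_g)/j_g<\infty$, the total rate is at most $G\log_2\Delta$ plus a constant independent of $T$. The $L^2$ norms of all components sum to at most

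$$\varepsilon+2\sum_{i\ge i_0}e^{-b_i/2}+\sum_{g\ge1}2^{-j_g}.$$

This is less than $\sqrt\eta/2$ when $\varepsilon$ is small and $i_0$ is large. Together with (3), it gives $\mathsf E\|Z_t\|^2\le\eta$ for every $t<T$ once $T$ is large. ∎
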